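# Least-squares projection with localized wavelets: a short proof of the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract** — Dicken and Maaß showed that the wavelet least-squares method attains the optimal convergence rate for operators which smooth by a fixed order in the Sobolev scale over $\mathbf R$. We give a short self-contained proof. Its main step is one application of the Cauchy–Schwarz inequality to the orthogonality between scales, and it replaces the wavelet characterization of Sobolev spaces. The orthonormal scaling function has to satisfy a localization condition. This condition holds for compactly supported scaling functions of the required Sobolev regularity, and more generally whenever the characterization used in the original proof is valid. An example shows that it cannot be omitted.

## 1. INTRODUCTION

Consider the inverse problem

$$Af=g \tag{1.1}$$

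for a linear operator $A:L^2(\mathbf R)\to Y=H^{-t}(\mathbf R)$, where only data $g^\varepsilon$ with $\|g-g^\varepsilon\|_Y\le\varepsilon$ are available. Given a wavelet space $X_h$ of step width $h$, the least-squares method selects $f_h\in X_h$ by

$$\langle Af_h\mid y\rangle_Y=\langle g^\varepsilon\mid y\rangle_Y,\qquad\forall y\in AX_h. \tag{1.2}$$

Suppose that $A$ smooths by the order $\alpha$, that $f\in H^\nu$, and that the regularity $r$ of the wavelet exceeds $\nu$ and $\alpha+t$. The main theorem of Dicken and Maaß [5, Theorem 3.2] states that a suitable $h$ then gives an error of the optimal order $\varepsilon^{\nu/(\nu+\alpha+t)}$. Their proof quotes two results: the characterization of Sobolev norms by wavelet coefficients [9], and Natterer's theorem on projection methods [10].

The Hilbert space part of the argument is known to be short once an approximation inequality and an inverse inequality are granted (see, e.g., [7, Assumption 2.3 and Appendix A]). The real work is to show that smoothness of the scaling function forces approximation order. The classical route derives vanishing moments and then uses Taylor expansions, with interpolation or summation over scales for fractional orders [4, 9]. Another route combines the characterization of approximation orders by de Boor, DeVore and Ron [2] with Ron's analysis of smooth refinable functions [11], see also [8, Section 4.9].

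The proof below needs none of these tools. We estimate a function orthogonal to $X_h$ directly in a negative norm, by testing it at each frequency against one suitably dilated scaling function. This single estimate controls both the approximation error and its amplification by (1.2). The complete proof consists of Section 2 and a few lines in Section 3. It uses only elementary Fourier analysis and treats all real orders alike.

The inequalities of Section 2 are known, and Section 3 is in substance Natterer's argument. The simplification lies in the derivation of Lemma 2.2, which has two close predecessors. Orthogonality between distant scales was used to obtain vanishing moments by Battle [1] and Daubechies [4, Section 5.5]. The decay of a Fourier transform along dyadically dilated lattices is the source of approximation order in [8, 11].

One point in the statement needs correction. As printed, [5, Theorem 3.2] asks only that the wavelet and the scaling function belong to $H^r$. Read literally this is false, because the quoted norm characterization tacitly requires some localization. We make this requirement explicit, in a form which follows from that characterization. Thus every wavelet covered by the original proof is covered here.

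Section 2 contains the wavelet estimates and Section 3 the theorem. Section 4 notes that the same estimates serve for the adaptive method of [5]. The two claims just made about localization are proved in Section 5, which is not used elsewhere.

## 2. WAVELETS

We write $\|\cdot\|$ for the norm of $L^2(\mathbf R)$ and put

$$\hat f(\omega)=\int f(x)\,\mathrm e^{-2\pi\mathrm ix\omega}\,\mathrm dx,\qquad\lambda(\omega)=(1+\omega^2)^{1/2},\qquad\|f\|_s=\|\lambda^s\hat f\|.$$

Let $\psi$ be an orthogonal wavelet with scaling function $\varphi$. That is, the functions $\psi_{mk}(x)=2^{m/2}\psi(2^mx-k)$, $m,k\in\mathbf Z$, are an orthonormal basis of $L^2(\mathbf R)$, and the functions $\varphi_{mk}$, $k\in\mathbf Z$, are an orthonormal basis of

$$V_m=\overline{\operatorname{span}}\,\{\psi_{\ell k}\mid\ell<m,\ k\in\mathbf Z\}.$$

Let $P_m$ be the orthogonal projection onto $V_m$. If $\hat f$ is supported in $[-1/2,1/2]$ and $m\ge0$, then Parseval's identity on $[-2^{m-1},2^{m-1}]$ gives

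$$\|P_mf\|^2=\sum_k|\langle f\mid\varphi_{mk}\rangle|^2=\int|\hat f(\omega)|^2\,|\hat\varphi(2^{-m}\omega)|^2\,\mathrm d\omega. \tag{2.1}$$

**Definition 2.1.** Let $s\ge0$. We call $\varphi$ *$s$-localized* if there are constants $B,b>0$ and $0<d\le1/2$ such that

$$G(\omega):=\sum_{k\in\mathbf Z}\lambda(\omega+k)^{2s}\,|\hat\varphi(\omega+k)|^2\le B^2\qquad\text{for a.e. }\omega, \tag{2.2}$$

$$|\hat\varphi(\omega)|\ge b\qquad\text{for a.e. }\omega\in[-d,d]. \tag{2.3}$$

The property is inherited by smaller values of $s$. A standard argument (cf. [8, Corollary 10]) derives it from smoothness and a little decay.

**Lemma 2.1.** *If $\varphi$ and $x\varphi$ belong to $H^s$, in particular if $\varphi\in H^s$ has compact support, then $\varphi$ is $s$-localized.*

**Proof.** The function $F=\lambda^s\hat\varphi$ and its derivative are in $L^2$. Summing

$$|F(\omega+k)|^2\le\int_{\omega+k}^{\omega+k+1}\bigl(|F|^2+2|FF'|\bigr)$$

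over $k$ gives (2.2). Moreover $\hat\varphi$ is continuous, so letting $m\to\infty$ in (2.1) gives $|\hat\varphi(0)|=1$, and (2.3) follows. $\square$

The next lemma is the core of the proof.

**Lemma 2.2.** *Let $\varphi$ be $s$-localized. There is a constant $C$ such that for all $m\ge0$*

$$\|u\|_s\le C\,2^{ms}\|u\|\qquad\text{if }u\in V_m, \tag{2.4}$$

$$\|w\|_{-s}\le C\,2^{-ms}\|w\|\qquad\text{if }w\perp V_m. \tag{2.5}$$

**Proof.** Since $2^m|\omega|\le\lambda(2^m\omega)\le2^m\lambda(\omega)$, a dilation reduces the claims to

$$\|u\|_s\le C\|u\|\quad(u\in V_0),\qquad\int|\omega|^{-2s}|\hat w(\omega)|^2\,\mathrm d\omega\le C^2\|w\|^2\quad(w\perp V_0).$$

For $u\in V_0$ we have $\hat u=\tau\hat\varphi$, where $\tau$ is 1-periodic and $\int_0^1|\tau|^2=\|u\|^2$. Hence

$$\|u\|_s^2=\int_0^1|\tau|^2\,G\le B^2\|u\|^2. \tag{2.6}$$

Now let $w\perp V_0$. For $N=1,2,4,\dots$ the function $\varphi(\cdot/N)$ and all its integer shifts lie in $V_0$, so they are orthogonal to $w$. Therefore, for a.e. $\omega$ and all these $N$,

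$$\sum_{k\in\mathbf Z}\hat w(\omega+k)\,\overline{\hat\varphi(N\omega+Nk)}=0, \tag{2.7}$$

because the left-hand side is a function in $L^1(0,1)$ whose Fourier coefficients all vanish.

Given $0<|\omega|\le d$, choose $N$ with $d/2<N|\omega|\le d$. Isolate the term $k=0$ in (2.7) and apply the Cauchy–Schwarz inequality to the others. Since $|N\omega+Nk|\ge N/2$ for $k\ne0$, conditions (2.3) and (2.2) at the point $N\omega$ give, almost everywhere,

$$b^2|\hat w(\omega)|^2\le\sum_{k\ne0}|\hat\varphi(N\omega+Nk)|^2\cdot\sum_{k\ne0}|\hat w(\omega+k)|^2\le B^2\Bigl(\frac2N\Bigr)^{2s}\sum_{k\in\mathbf Z}|\hat w(\omega+k)|^2.$$

Here $2/N<4|\omega|/d$. Dividing by $|\omega|^{2s}$ and integrating, we obtain

$$\int_{|\omega|\le d}|\omega|^{-2s}|\hat w(\omega)|^2\,\mathrm d\omega\le(B/b)^2\,(4/d)^{2s}\,\|w\|^2.$$

The integral over $|\omega|>d$ is at most $d^{-2s}\|w\|^2$. $\square$

**Corollary 2.1.** *Let $\varphi$ be $s$-localized. Then for $m\ge0$, $u\in V_m$ and $f\in H^s$*

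$$\|u\|\le C\,2^{ms}\|u\|_{-s},\qquad\|f-P_mf\|\le C\,2^{-ms}\|f\|_s.$$

**Proof.** Insert (2.4) into $\|u\|^2\le\|u\|_s\|u\|_{-s}$. For $w=f-P_mf$, insert (2.5) into $\|w\|^2=\langle f\mid w\rangle\le\|f\|_s\|w\|_{-s}$. $\square$

## 3. PROJECTION METHODS

For $0<h\le1$ let $M=\lfloor-\log_2h\rfloor$ and

$$X_h=\overline{\operatorname{span}}\,\{\varphi_{0k},\psi_{mk}\mid k\in\mathbf Z,\ 0\le m\le M\}=V_{M+1}.$$

Note that $1/h<2^{M+1}\le2/h$. Fix $\alpha>0$, $t\ge0$, $\nu>0$, and put

$$a=\alpha+t,\qquad Y=H^{-t}(\mathbf R).$$

The operator $A$ is assumed to smooth by the order $\alpha$ in the Sobolev scale. We need this only at the level of $Y$: for some $c_1,c_2>0$,

$$c_1\|u\|_{-a}\le\|Au\|_Y\le c_2\|u\|_{-a},\qquad u\in L^2(\mathbf R). \tag{3.1}$$

The solution and the data satisfy

$$Af=g,\qquad\|f\|_\nu\le\varrho,\qquad\|g-g^\varepsilon\|_Y\le\varepsilon. \tag{3.2}$$

**Remark 3.1.** These are the hypotheses (3.5)–(3.7) of [5]. The smoothing hypothesis enters the proof there through both inequalities in (3.1). That proof writes the index $t$ where its noise model and its final exponent require $-t$. We follow the noise model.

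**Theorem 3.1.** *Assume (3.1), (3.2), and let $\varphi$ be $\max(\nu,\alpha+t)$-localized. The latter holds in particular if $\varphi,x\varphi\in H^r$ with $\nu\le r$ and $\alpha+t\le r$. Then for $0<h\le1$ the equations (1.2) have a unique solution $f_h\in X_h$, and*

$$\|f-f_h\|\le C\,\bigl(h^\nu\varrho+h^{-(\alpha+t)}\varepsilon\bigr). \tag{3.3}$$

*Consequently, if $C_0>0$ is fixed and $\varepsilon>0$ is so small that*

$$h_{\rm opt}=C_0\,(\varepsilon/\varrho)^{1/(\nu+\alpha+t)}\le1,$$

*then*

$$\|f-f_{h_{\rm opt}}\|\le C'\,\varepsilon^{\nu/(\nu+\alpha+t)}\,\varrho^{(\alpha+t)/(\nu+\alpha+t)}. \tag{3.4}$$

*The constants do not depend on $f$, $g^\varepsilon$, $h$, $\varepsilon$ or $\varrho$.*

**Proof.** Corollary 2.1 and (3.1) give

$$\|u\|\le Ch^{-a}\|Au\|_Y,\qquad u\in X_h. \tag{3.5}$$

Thus $A$ is injective on $X_h$ and $AX_h$ is closed. If $Q$ is the orthogonal projection of $Y$ onto $AX_h$, then (1.2) reads $Af_h=Qg^\varepsilon$, and it has a unique solution.

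Write $f=u+w$ with $u\in X_h$ and $w\perp X_h$. Then $A(f_h-u)=Q(Aw+g^\varepsilon-g)$. By (3.5), (3.1) and (2.5),

$$\|f_h-u\|\le Ch^{-a}\bigl(\|w\|_{-a}+\varepsilon\bigr)\le C\bigl(\|w\|+h^{-a}\varepsilon\bigr).$$

Finally $\|f-f_h\|\le\|w\|+\|f_h-u\|$, and $\|w\|\le Ch^\nu\varrho$ by Corollary 2.1. This proves (3.3), and inserting $h_{\rm opt}$ gives (3.4). $\square$

For compactly supported $\varphi\in H^r$ the theorem includes the endpoints $\nu=r$ and $\alpha+t=r$, which are excluded in [5].

## 4. WAVELET-VAGUELETTE DECOMPOSITION

Dicken and Maaß obtain the same rate for an adaptive method based on Donoho's wavelet-vaguelette decomposition [6], see [5, Theorem 4.1]. With Corollary 2.1 their error splitting also becomes independent of the norm characterization.

In this section $\psi_{-1,k}$ stands for $\varphi_{0k}$. Instead of (3.1) we assume that there are linear functionals $v_{mk}$ on $Y$ and numbers $\kappa_{mk}$, $m\ge-1$, $k\in\mathbf Z$, such that for some $c,C>0$ and all $u\in L^2$, $z\in Y$

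$$v_{mk}(Au)=\kappa_{mk}\langle u\mid\psi_{mk}\rangle,\qquad|\kappa_{mk}|\ge c\,2^{-\alpha m},\qquad\sum_{m,k}2^{-2mt}|v_{mk}(z)|^2\le C\|z\|_Y^2. \tag{4.1}$$

Fix an integer $\mu\ge0$. For $M\ge\mu$ choose weights $\eta_{mk}\in[0,1]$ which equal $1$ for $m<M-\mu$ and $0$ for $m>M$. They may depend on the data, so that the thresholding of [5] is included. Put

$$f_{h,\eta}=\sum_{m,k}\eta_{mk}\,\kappa_{mk}^{-1}\,v_{mk}(g^\varepsilon)\,\psi_{mk}.$$

**Theorem 4.1.** *Assume (3.2), (4.1), and let $\varphi$ be $\nu$-localized. Then for $M\ge\mu$ the bounds (3.3) and (3.4) hold with $f_{h,\eta}$ in place of $f_h$. The constants depend on $\mu$ but not on the weights.*

**Proof.** By (4.1),

$$f-f_{h,\eta}=\sum_{m,k}(1-\eta_{mk})\langle f\mid\psi_{mk}\rangle\,\psi_{mk}+\sum_{m,k}\eta_{mk}\,\kappa_{mk}^{-1}\,v_{mk}(g-g^\varepsilon)\,\psi_{mk}.$$

The norm of the first sum is at most $\|f-P_{M-\mu}f\|\le C\,2^{\mu\nu}h^\nu\varrho$, by Corollary 2.1. The second sum involves only $m\le M$, so (4.1) bounds its norm by $C\,2^{M(\alpha+t)}\varepsilon$. $\square$

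## 5. EXAMPLES

Lemma 2.1 covers the Daubechies scaling functions and Meyer's $r$-regular scaling functions, whose derivatives up to the order $r$ decay rapidly. More generally, localization follows from the norm characterization [5, Corollary 2.1] on which the original proof rests. It therefore does not narrow the scope of that proof.

**Proposition 5.1.** *Let $s>0$ and $\varphi\in H^s$, and suppose that*

$$\|f\|_s^2\sim\|P_0f\|^2+\sum_{m\ge0}2^{2ms}\sum_k|\langle f\mid\psi_{mk}\rangle|^2,\qquad f\in H^s. \tag{5.1}$$

*Then $\varphi$ is $s$-localized.*

**Proof.** By (5.1) there is a $B$ with $\|u\|_s\le B\|u\|$ for finite linear combinations of the $\varphi_{0k}$, and hence by Fatou's lemma for all $u\in V_0$. The identity in (2.6) gives $\int_0^1|\tau|^2G\le B^2\int_0^1|\tau|^2$ for every $\tau\in L^2(0,1)$. This is (2.2).

Next, (5.1) implies $\|f-P_mf\|\le C2^{-ms}\|f\|_s$. So there is an $m\ge0$ such that $\|P_mf\|\ge\|f\|/2$ whenever $\hat f$ is supported in $[-1/2,1/2]$. By (2.1), $|\hat\varphi|\ge1/2$ almost everywhere on $[-2^{-m-1},2^{-m-1}]$. $\square$

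Sobolev regularity alone does not suffice for the theorem. The following example uses a wavelet whose spectrum accumulates at the origin. Wavelets of this kind are known, see [3].

**Proposition 5.2.** *There are a real orthogonal wavelet $\psi$ with a real scaling function $\varphi$, and a function $f$, all three belonging to every $H^r$, such that $\|f-P_mf\|\ge1/m$ for all $m\ge1$.*

**Proof.** Take disjoint nonempty open intervals $I_1,I_2,\dots\subset(1/4,1/3)$ and put

$$E=\bigcup_{n\ge1}\ \bigcup_{j=0}^n2^{-j}I_n,\qquad S_+=\bigl((0,1/2)\setminus E\bigr)\cup(1-E),\qquad S=S_+\cup(-S_+).$$

Up to null sets, the bounded symmetric set $S$ has three properties.

1. Its integer translates tile $\mathbf R$. Indeed, $S$ arises from $(-1/2,1/2)$ by shifting $E$ by $-1$ and $-E$ by $+1$.
2. We have $S\subset2S$. Indeed, if $0<x<1/2$ and $x/2\in E$, then $x\in E$. Moreover $(1-E)/2\subset(1/3,1/2)\subset S$.
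3. The sets $2^mS$ exhaust $\mathbf R$. Indeed, an orbit $\{2^jx\mid j\in\mathbf Z\}$ meets $(1/4,1/3)$ at most once, so it meets $E$ only finitely often.

It follows that $2S\setminus S$ tiles $\mathbf R$ under dyadic dilations. It also tiles under integer translations, since the translates of $2S$ cover $\mathbf R$ exactly twice. Hence $\hat\psi=\chi_{2S\setminus S}$ and $\hat\varphi=\chi_S$ define a real orthogonal wavelet and its scaling function, and $V_m$ consists of the functions whose Fourier transform vanishes outside $2^mS$.

Choose $\hat f$ vanishing outside $\bigcup_nI_n$, with $\int_{I_n}|\hat f|^2=n^{-2}$. The functions $\varphi$, $\psi$, $f$ are band-limited, so they lie in every $H^r$. Since $2^{-m}I_m\subset E$ is disjoint from $S$, the interval $I_m$ is disjoint from $2^mS$. Therefore $\|f-P_mf\|\ge1/m$. $\square$

For this wavelet every element of $X_h$ has distance at least $1/(M+1)$ from $f$. With $h=h_{\rm opt}$ the error is thus at least a constant multiple of $1/\log(1/\varepsilon)$ as $\varepsilon\to0$, and (3.4) fails.
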